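# Generalized Benders Decomposition with Affine Cuts: A Square-Root Bound on the Number of Subproblems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A. M. Geoffrion observed that, on variable factor programs, the number of iterations of generalized Benders decomposition hardly depended on the size of the problem. We ask how much of this can be guaranteed. Suppose that there are $n$ complicating variables in a compact convex set and $m\le n$ coupling constraints, that the subproblems are feasible and possess optimal multipliers, and that the cuts are affine in the complicating variables. Let $\Delta$ be the variation of the projected objective. Classical cutting-plane methods reach accuracy $\epsilon$ with $O(n\log(\Delta/\epsilon))$ subproblems.

We show that a change in the master step reduces this number to $O(\sqrt{mn}\,\log^{3/2}(2n\Delta/\epsilon))$. The subproblems, cuts, and termination test are the usual ones. No smoothness, separability, or bound on the multipliers is needed. We also show that some power of $n$ is unavoidable. There are problems with $m=O(\log n)$ on which every procedure that learns only from subproblems, even a randomized one, needs $\Omega(n^{1/15})$ of them for constant accuracy. A procedure that may choose the multipliers itself solves the same problems in $O(\log^2 n)$ steps.

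## 1. Introduction

Our subject is the number of subproblems that must be solved in order to

$$\underset{x,y}{\text{maximize}}\ f(x,y)\ \text{ subject to }\ G(x,y)\ge 0,\qquad x\in X,\qquad y\in Y. \tag{1}$$

Here $y\in R^n$ is the vector of complicating variables and $G$ has $m$ components. Let (1–$y$) denote the subproblem obtained by fixing $y$, let $v(y)$ be its optimal value, and put $v^*=\sup_Y v$. Each multiplier vector $u\ge0$ gives a *cut*

$$L(y,u)=\sup_{x\in X}\{f(x,y)+u\cdot G(x,y)\}\ \ge\ v(y), \tag{2}$$

and $L$ is convex in $u$. Generalized Benders decomposition (Ref. 1, extending Ref. 2) alternates two steps. It solves (1–$y$) at a trial point and records the cut belonging to an optimal multiplier vector. It then maximizes the minimum of the recorded cuts to obtain the next trial point.

We work under the following hypothesis. It covers variable factor programming (Ref. 3), the application developed in Ref. 1.

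**Assumption (A).** The set $Y$ is compact and convex with nonempty interior, and $1\le m\le n$. The function $v$ is finite on $Y$, and $\Delta=\sup_Yv-\inf_Yv$ is finite. There is a convex set $U\subseteq R^m_+$ such that $L(\cdot,u)$ is finite and affine on $Y$ for every $u\in U$, and $v(y)=\min_{u\in U}L(y,u)$ at every interior point $y$ of $Y$.

To *solve a subproblem* at $y$ means to obtain a minimizing $u$ and the affine function $L(\cdot,u)$. The set $Y$ is known. Everything else is learned by solving subproblems at points of $Y$.

Geoffrion proved finite $\epsilon$-convergence without a rate. In his experiments four or five iterations were typical, and he remarked how little the count depended on the problem dimensions. If $y$ enters the constraints only through $m$ linear forms and the objective linearly, such behavior is natural, because $v$ then depends on just $m+1$ linear forms. In the nonseparable problems that motivated Ref. 1, however, the cuts can span all $n$ dimensions even when $m=1$.

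To our knowledge, all earlier bounds for this setting that are logarithmic in $1/\epsilon$ are at least linear in $n$. The center-of-gravity method (Refs. 4 and 5) takes $O(n\log(\Delta/\epsilon))$ steps, which is optimal for general concave functions (Ref. 6). Cutting-plane methods for convex–concave games also pay for the full dimension (Ref. 7). Reductions to a best-response solver by online learning (Refs. 8 and 9) can avoid this, but are polynomial in $1/\epsilon$. Ref. 10 recovers the solution on one side of a game from a solver for regularized problems on the other side, which is a different kind of access. Clarkson's method (Ref. 11) does exploit a small $m$, but pays the logarithm of the number of extreme points of $Y$, and this may be of order $n$ or more.

Two results are proved here, both under Assumption (A).

(a) There is a procedure that finds and certifies an $\epsilon$-optimal point with $O(\sqrt{mn}\,\log^{3/2}(2n\Delta/\epsilon))$ subproblems (Theorem 2.2). It need not be told $m$ or $\Delta$.

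(b) No procedure achieves a bound polynomial in $m$, $\log n$, and $\log(\Delta/\epsilon)$. At constant relative accuracy and $m=O(\log n)$, some problems require $\Omega(n^{1/15})$ subproblems (Theorem 4.1).

Thus, when $m$ is of order $\log n$, the worst-case count lies between two powers of $n$, both strictly between the zeroth and the first. We do not determine the exact exponent. Both results count subproblems, and the master step in (a) is more expensive than the usual one.

The idea behind (a) is that the $m$ optimality conditions for a multiplier vector are affine in $y$. Hence $v$ is essentially affine on a section of codimension $m$ through every point, although the section turns from point to point. The procedure never finds these sections. Their existence limits the volume that cuts can remove.

The procedure combines centroid cuts with the annealing schedule of Kalai and Vempala (Ref. 12). The connection between annealing, entropy, and central paths is due to Bubeck and Eldan (Ref. 13) and Abernethy and Hazan (Ref. 14). Generating cuts near a central path is also an established idea (Ref. 15). The new ingredients are the entropy inequality of Theorem 2.1 and the count derived from it. The construction for (b) uses a doubling recursion in the spirit of Klee and Minty (Ref. 16), and reveals hidden data one item at a time as in Ref. 6.

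Section 2 develops the procedure, and Section 3 applies it to variable factor programming. Section 4 proves the lower bound, and Section 5 discusses the hypotheses. The facts needed about log-concave distributions are collected in an appendix. Logarithms are natural, and constants implied by $O(\cdot)$ are absolute.

## 2. Annealed Benders Decomposition

A *master function* is a function of the form

$$w(y)=\min_{1\le j\le p}L(y,u^j),\qquad u^1,\dots,u^p\in U.$$

It is concave, and $w\ge v$ on $Y$. For $t>0$, put

$$Z_w(t)=\int_Y e^{t\,w(y)}\,dy .$$

The first two subsections establish a lower bound on $Z_w(t)$ that does not depend on the number of cuts. The procedure is stated in Section 2.3 and analyzed in Section 2.4. Section 2.5 treats inexact master steps.

### 2.1. Flat Sections

**Lemma 2.1.** Let $w$ be a master function, $\bar y$ an interior point of $Y$, and $\eta>0$. There are an affine subspace $F\ni\bar y$ of codimension $m$ and an affine function $\ell$ such that

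$$\ell\le w\ \text{ on } F\cap Y,\qquad \ell(\bar y)\ge v(\bar y)-\eta .$$

**Proof.** It suffices to obtain codimension at most $m$. Let $K\subseteq U$ be the convex hull of $u^1,\dots,u^p$, regarded as a subset of its affine hull. If $K$ is a point, take $\ell=w$. Otherwise, let $\zeta$ be a random vector with a smooth density compactly supported in the relative interior of $K$. For $0<\sigma<1$, define

$$L_\sigma(y,u)=E\,L\big(y,(1-\sigma)u+\sigma\zeta\big).$$

This function is affine in $y$. It is convex and differentiable in $u$ on a relative neighborhood of $K$. Let $R$ be the maximum of $L(y,u^i)-L(y,u^j)$ over $y\in Y$ and all $i,j$. By convexity,

$$L_\sigma(y,u^j)\le L(y,u^j)+\sigma R .$$

Let $\bar u$ minimize $L_\sigma(\bar y,\cdot)$ on $K$. The equation

$$\nabla_uL_\sigma(y,\bar u)=\nabla_uL_\sigma(\bar y,\bar u)$$

imposes at most $m$ affine conditions on $y$. Let $F$ be its solution set. For $y\in F\cap Y$, the first-order optimality condition shows that $\bar u$ also minimizes $L_\sigma(y,\cdot)$ on $K$. Hence $\ell=L_\sigma(\cdot,\bar u)-\sigma R$ is at most $w$ on $F\cap Y$. By (2), $\ell(\bar y)\ge v(\bar y)-\sigma R$. Choose $\sigma$ with $\sigma R\le\eta$. ∎

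### 2.2. An Entropy Inequality

Write $\operatorname{Ent}\xi$ for the differential entropy of a random vector $\xi$.

**Theorem 2.1.** (*Entropy Inequality*). Let $w$ be a master function, and let $\xi$ be a random vector in $Y$ with a bounded density. Then, for all $t>0$,

$$\log Z_w(t)\ \ge\ t\,v(E\xi)+\operatorname{Ent}\xi-M(t),\qquad M(t)=m+m\log(1+t\Delta/m). \tag{3}$$

**Proof.** The mean $\bar y=E\xi$ is interior to $Y$. Take $F$ and $\ell$ from Lemma 2.1. Choose orthonormal coordinates $y=(z,b)\in R^{n-m}\times R^m$ with origin at $\bar y$, so that $F=\{b=0\}$. Let $B$ be the $b$-component of $\xi$. Then $EB=0$, and $S=\operatorname{Ent}\xi-\operatorname{Ent}B$ is the conditional entropy of $\xi$ given $B$.

For a continuous concave function $g$ on $Y$, put

$$\Theta_g(b)=\log\int_{\{z:(z,b)\in Y\}}e^{t\,g(z,b)}\,dz .$$

When $m=n$, the integral is read as evaluation. By Theorem 6.1, $\Theta_g$ is concave. Applying Theorem 6.3 on each section and averaging gives

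$$E\,\Theta_g(B)\ge t\,Eg(\xi)+S. \tag{4}$$

We use (4) twice. With $g=\ell$, Jensen's inequality gives

$$\Theta_w(0)\ge\Theta_\ell(0)\ge E\,\Theta_\ell(B)\ge t\,[v(\bar y)-\eta]+S .$$

With $g=w$, the bound $w\ge v\ge v(\bar y)-\Delta$ gives

$$E\,\Theta_w(B)\ge t\,[v(\bar y)-\Delta]+S .$$

Now let $0<\lambda\le1$, and apply Theorem 6.3 in $R^m$ to the random vector $\lambda B$:

$$\begin{aligned}\log Z_w(t)&\ge E\,\Theta_w(\lambda B)+\operatorname{Ent}B+m\log\lambda\\&\ge(1-\lambda)\Theta_w(0)+\lambda E\,\Theta_w(B)+\operatorname{Ent}B+m\log\lambda\\&\ge t\,v(\bar y)+\operatorname{Ent}\xi-t\eta-\lambda t\Delta+m\log\lambda .\end{aligned}$$

Take $\lambda=m/(m+t\Delta)$ and let $\eta$ tend to zero. ∎

The usual volume argument contracts $Y$ toward a point and loses a factor $\lambda^n$. Here the contraction is toward $F$, and only $\lambda^m$ is lost.

### 2.3. Statement of the Procedure

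Fix a tolerance $\epsilon>0$, and put $\delta=1/\sqrt n$.

**Step (1).** Solve the subproblem at the centroid $\hat y$ of $Y$. Let $w$ be the resulting cut, and put $LBD=v(\hat y)$. If $LBD\ge\max_Yw-\epsilon$, terminate. Otherwise, put $t=1/(\max_Yw-LBD)$.

**Step (2).** Let $\xi$ have density $e^{t\,w(y)}/Z_w(t)$ on $Y$. Compute $\hat y=E\xi$ and $\bar w=E\,w(\xi)$.

**Step (3).** Solve (1–$\hat y$), obtaining $\hat u$. Replace $w$ by $\min\{w,L(\cdot,\hat u)\}$ and $LBD$ by $\max\{LBD,v(\hat y)\}$. If $LBD\ge\max_Yw-\epsilon$, terminate. Otherwise, take the applicable branch below.

**Step (3A).** *The value is low:* $v(\hat y)<\bar w-1/t$. Leave $t$ unchanged and go to Step (2).

**Step (3B).** *The value is high:* $v(\hat y)\ge\bar w-1/t$. Multiply $t$ by $1+\delta$ and go to Step (2).

**Remark 2.1.** At all times, $LBD\le v^*\le\max_Yw$. On termination, the trial point that gave $LBD$ is therefore $\epsilon$-optimal, and the recorded cuts prove it.

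**Remark 2.2.** As $t\to\infty$, the point $\hat y$ in Step (2) approaches the set of maximizers of $w$. In this sense the procedure of Ref. 1 is the case $t=\infty$.

### 2.4. Theoretical Convergence

**Lemma 2.2.** In an iteration that ends at Step (3A), $\log Z_w(t)$ decreases by at least $2/5$.

**Proof.** Let $w$ be the master function before the cut. Give the set $\{(y,y_0):y\in Y,\ y_0\le w(y)\}$ the log-concave weight $te^{ty_0}$. Its total mass is $Z_w(t)$, and its centroid is $(\hat y,\bar w-1/t)$. Since $L(\hat y,\hat u)=v(\hat y)$, the centroid lies in the halfspace $y_0\ge L(y,\hat u)$ discarded by the cut. By Theorem 6.2, at most a fraction $1-1/e<e^{-2/5}$ of the mass remains. ∎

**Theorem 2.2.** (*Square-Root Bound*). Let Assumption (A) hold, let $0<\epsilon\le\Delta$, and put $\Lambda=\log(2n\Delta/\epsilon)$. Whichever optimal multiplier vectors are returned, the procedure terminates after solving

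$$O\big(\min\{\sqrt{mn}\,\Lambda^{3/2},\ n\Lambda\}\big)$$

subproblems.

**Proof.** Consider any finite initial part of the run. Let $I$ and $J$ count the executions of Steps (3A) and (3B). The number of subproblems is at most $I+J+2$.

*Bound on $J$.* Let $\hat y$ be the centroid of $Y$, and let $w$ be the first cut. For every $y\in Y$, the point $\hat y-(y-\hat y)/n$ belongs to $Y$, by the classical property of centroids. At that point $w\ge v(\hat y)-\Delta$. Since $w$ is affine, $w(y)-v(\hat y)\le n\Delta$. The initial $t$ therefore lies between $1/(n\Delta)$ and $1/\epsilon$.

On entering Step (3B), Theorem 6.4 gives

$$\max_Yw\le\bar w+n/t\le v(\hat y)+(n+1)/t. \tag{5}$$

The termination test has just failed, so $t<(n+1)/\epsilon$. Thus $t$ never exceeds $\bar t=4n/\epsilon$. It follows that $(1+\delta)^J\le4n^2\Delta/\epsilon\le e^{2\Lambda}$, and hence

$$J\le4\sqrt n\,\Lambda. \tag{6}$$

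*First bound on $I$.* Follow the quantity $\log Z_w(t)-tv^*-\log\operatorname{vol}Y$. It is initially at most 1, and adding a cut never increases it. By (5), each increase of $t$ raises it by at most $\delta t(\max_Yw-v^*)\le\delta(n+1)$. Contracting $Y$ toward a maximizer of $w$ by the factor $1/(1+t\Delta)$ shows that it is always at least $-1-n\log(1+\bar t\Delta)$. Lemma 2.2 and (6) now give

$$I=O(n\Lambda). \tag{7}$$

*Second bound on $I$.* Put $M=M(\bar t)=O(m\Lambda)$. If $M+1>n/4$, then $n=O(m\Lambda)$, and (6) and (7) already prove the theorem. Assume therefore that

$$\gamma=\sqrt{(M+1)/n}\le1/2 .$$

Define

$$\Gamma(t)=\sup_\xi\{t\,v(E\xi)+\operatorname{Ent}\xi\},\qquad D_w(t)=\log Z_w(t)-\Gamma(t),$$

where $\xi$ ranges over random vectors in $Y$ with bounded density. The function $\Gamma$ is finite, and it is convex because it is a supremum of affine functions. Theorem 2.1 says that, for every master function,

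$$D_w(t)\ge-M,\qquad0<t\le\bar t. \tag{8}$$

After Step (1), we have $D_w(t)\le1$, as is seen by taking $\xi$ uniform on $Y$. The same bound holds on entering Step (3B). Indeed, for the $w$ and $\xi$ of the preceding Step (2),

$$\log Z_w(t)=t\bar w+\operatorname{Ent}\xi\le t\,v(\hat y)+1+\operatorname{Ent}\xi\le\Gamma(t)+1,$$

and the new cut can only lower the left-hand side.

We next bound the change in $D_w$ caused by Step (3B). By Theorem 6.4 and the convexity of $\Gamma$, the function $\psi(t)=D_w(t)+n\log t$ is concave. Using $D_w(t)\le1$, inequality (8) at $(1-\gamma)t$, and $-\log(1-\gamma)\le\gamma+\gamma^2$, we obtain

$$\psi((1+\delta)t)-\psi(t)\le\frac\delta\gamma\big[\psi(t)-\psi((1-\gamma)t)\big]\le\frac\delta\gamma\big[M+1+n\gamma+n\gamma^2\big].$$

Since $n\log(1+\delta)\ge n\delta-1/2$, the terms $n\delta$ cancel, leaving

$$D_w((1+\delta)t)-D_w(t)\le2\sqrt{M+1}+1/2. \tag{9}$$

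Thus $D_w(t)$ starts at no more than 1 and never falls below $-M$. It loses at least $2/5$ in each iteration ending at Step (3A), and gains at most the amount (9) in each iteration ending at Step (3B). Consequently,

$$\tfrac25I\le1+M+J\big(2\sqrt{M+1}+1/2\big).$$

By (6) and $M\le n$, the right-hand side is $O(\sqrt{nM}\,\Lambda)=O(\sqrt{mn}\,\Lambda^{3/2})$. ∎

### 2.5. Computational Considerations

Step (2) involves only $Y$ and the recorded cuts, and it need not be performed exactly. Consider the distribution of $(y,y_0)$ in the proof of Lemma 2.2. Suppose that $(\tilde y,\tilde y_0)$ is within $\tau=1/(10n)$ of its mean in the covariance norm. Solve the subproblem at $\tilde y$, and take Step (3A) precisely when $v(\tilde y)<\tilde y_0$.

By Theorem 6.2, such a cut removes at least a fraction $1/e-1/10$ of the mass. The same theorem shows that the support contains the ball of radius $1/e$ about the mean in this norm. Hence $\tilde y$ is the mean of $(1-e\tau)\xi+e\tau y'$ for some $y'\in Y$, and this random vector has entropy at least $\operatorname{Ent}\xi-1$. By Theorem 6.4, the variance of $y_0$ is at most $(n+1)/t^2$, so $\tilde y_0\ge\bar w-2/t$.

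It follows that $D_w(t)\le3$ on entering Step (3B), and that (5) holds with $\tilde y$ and $n+2$ in place of $\hat y$ and $n+1$. Theorem 2.2 therefore remains valid with different constants. Estimates of this accuracy can be obtained with high probability from polynomially many samples of a log-concave distribution (Ref. 17), as Bertsimas and Vempala do for the center-of-gravity method (Ref. 18). We have not tested the procedure numerically.

## 3. Application to Variable Factor Programming

In Wilson's problem (Ref. 3), there are $n$ activities with levels $y_i$, and $m$ factors allocated at rates $x^i\in R^m_+$:

$$\underset{x,y}{\text{maximize}}\ \sum_{i=1}^ny_if_i(x^i)\ \text{ subject to }\ \sum_{i=1}^ny_ix^i\le c,\qquad Ay\le b,\qquad y\ge0. \tag{10}$$

The problem is not jointly concave in $x$ and $y$.

**Corollary 3.1.** Suppose that each $f_i$ is continuous and concave on $R^m_+$, that $c>0$ and $m\le n$, and that $Y=\{y\ge0:Ay\le b\}$ is bounded with nonempty interior. For $0<\epsilon\le\Delta$, the procedure finds an $\epsilon$-optimal solution of (10) after $O(\sqrt{mn}\,\log^{3/2}(2n\Delta/\epsilon))$ factor allocation subproblems, whatever the number of rows of $A$.

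**Proof.** It is shown in Ref. 1, Section 3.1, that every subproblem has an optimal solution and an optimal multiplier vector, and that

$$L(y,u)=u\cdot c+\sum_iy_i\pi_i(u),\qquad\pi_i(u)=\sup_{z\ge0}\{f_i(z)-u\cdot z\}.$$

Let $U$ be the convex set of $u\ge0$ at which all the $\pi_i$ are finite. Interior points of $Y$ are strictly positive, so their optimal multiplier vectors lie in $U$. The function $v$ lies between $\sum_iy_if_i(0)$ and any one cut, so $\Delta$ is finite. Thus Assumption (A) holds, and Theorem 2.2 applies. ∎

The corollary cannot be obtained by restricting $y$ to a fixed subspace of small dimension. For example, let $m=1$ and $f_i(z)=z^{a_i}$, with distinct $a_i\in(0,1)$. The $\pi_i$ are then multiples of distinct powers of $u$, and the gradients of the cuts span $R^n$.

## 4. A Lower Bound

One might hope to remove the power of $n$ from Theorem 2.2 altogether. This is impossible. In this section, the solver may choose among optimal multiplier vectors by any rule that depends only on the trial point and the set of optimal vectors, for instance the rule of least norm.

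**Theorem 4.1.** (*Lower Bound*). There is a constant $C$ with the following property. Let $k\ge1$, $m=2k+1$, and $n\ge C\,2^{15k}$. Then there are a polytope $Y\subset R^n$ and a finite family of problems (1) on $Y$, all satisfying Assumption (A) with $\Delta\le2$, such that the following holds. On a uniformly random member of the family, any procedure, possibly randomized, that solves at most $2^k-1$ subproblems returns a $\frac12$-optimal point of $Y$ with probability at most $1/10$.

The first subsection constructs a sequence of $2^k-1$ linear functions of the multipliers in which earlier members conceal later ones. The second attaches an unknown affine function of $y$ to each member.

### 4.1. Construction in Multiplier Space

We define recursively:

- a polyhedral cone $C_k\subset R_+^{2k+1}$ with a linear size function $|\cdot|$;
- a point $e$ of the polytope $U_k=\{u\in C_k:|u|=1\}$;
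- a linear function $h$;
- linear functions $p_1,\dots,p_T$, where $T=2^k-1$.

For $k=0$, take $C_0=R_+$, $|u|=u$, $e=1$, and $h=0$. Given the objects at level $k$, put $H=40^k$. The objects at level $k+1$ are marked by a tilde. Let

$$C_{k+1}=\{u=(\gamma,\beta,z):z\in C_k,\ 0\le\beta\le|z|,\ \gamma\ge0\}.$$

Write $\alpha=|z|-\beta$, and put $|u|=\alpha+\beta+\gamma$. Define

$$\tilde e=(0,1,e),\qquad\tilde h(u)=4h(z)+9H(\gamma+4\beta),$$

and, for $i=1,\dots,T$,

$$\tilde p_i(u)=4p_i(z+2\beta e),\qquad\tilde p_{T+1}(u)=4\alpha+2\gamma-2\beta,\qquad\tilde p_{T+1+i}(u)=4p_i(z).$$

Call these the *left*, *middle*, and *right* functions. The left and right functions coincide when $\beta=0$.

At every level,

$$0\le h(u)\le H,\qquad p_i(u)\le4^k,\qquad p_i(u+2e)\le0,\qquad u\in U_k. \tag{11}$$

To verify this by induction, note that the last inequality at $u=e$ gives $p_i(e)\le0$. Hence $p_i(z+\tau e)\le0$ whenever $z\in C_k$ and $\tau\ge2|z|$. This yields the last inequality for the left and right functions. For the middle function, use $\tilde p_{T+1}\le4$ and $\tilde p_{T+1}(\tilde e)=-2$. The other two inequalities follow directly from the definitions.

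Put $p_i^+=\max\{p_i,0\}$ and $P_s=\max\{0,p_1,\dots,p_s\}$, with $P_0=0$.

**Lemma 4.1.** For every $1\le s\le T$ and $u\in U_k$, there is $u'\in U_k$ such that:

(i) $p_i^+(u')\le p_i^+(u)$ for all $i<s$;

(ii) $p_s^+(u')-p_s^+(u)\le h(u)-h(u')$;

(iii) either $u'=u$ or $h(u')<h(u)$;

(iv) $P_s(u')=P_T(u')\ge1$.

**Proof.** The statement is empty for $k=0$. Assume it at level $k$, and let $u=(\gamma,\beta,z)\in U_{k+1}$ and $1\le s\le2T+1$.

*Case 1: $s\le T+1$.* Put

$$\theta=\gamma+4\beta,\qquad\bar z=\frac{z+(2\beta+\gamma)e}{1+2\beta}\in U_k,\qquad\bar u=(0,0,\bar z).$$

Since $p_i(e)\le0$, passing from $u$ to $\bar u$ does not increase the positive part of any left function. It increases the middle function by $2\gamma+6\beta\le2\theta$, to the value 4. Also $h(\bar z)\le h(z)+H\theta$, so

$$\tilde h(u)-\tilde h(\bar u)\ge5H\theta .$$

If $\theta=0$, then $\bar u=u$.

For $s=T+1$, take $u'=\bar u$. We have just checked (i)–(iii). Condition (iv) holds because the right functions equal the left ones at $\bar u$ and the middle function equals 4.

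For $s\le T$, apply the induction hypothesis to $\bar z$ and $s$ to obtain $z'$, and take $u'=(0,0,z')$. On points of this form, $\tilde h$ and the left functions are four times their counterparts at level $k$. Hence (i)–(iii) follow. Moreover, $\tilde P_s(u')=4P_T(z')\ge4$. This is at least the value of every left, middle, and right function, which proves (iv).

In the remaining cases, $s=T+1+j$ with $j\ge1$. We replace $(\alpha,\beta,\gamma)$ by $(\alpha-2\mu,\ \beta-\mu,\ \gamma+3\mu)$, where $\mu=\min\{\beta,\alpha/2\}$. This preserves the middle function and lowers $\gamma+4\beta$ by $\mu$.

*Case 2: $\alpha\ge2\beta$.* Put

$$z'=\frac{\alpha-2\beta}{\alpha+3\beta}\,(z+2\beta e),\qquad u'=(\gamma+3\beta,0,z'),$$

with $z'=0$ if $\alpha=\beta=0$. Since $p_i^+(z')\le p_i^+(z+2\beta e)\le p_i^+(z)$, no positive part increases. Since $h(z')\le h(z)+2H\beta$, we have $\tilde h(u)-\tilde h(u')\ge H\beta$. If $\beta=0$, then $u'=u$. This proves (i)–(iii). At $u'$, the right functions equal the left ones and the middle function is at least 2, which proves (iv).

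*Case 3: $\alpha<2\beta$.* Put $\beta'=\beta-\alpha/2>0$ and $\bar z=z/|z|$. Apply the induction hypothesis to $\bar z$ and $j$ to obtain $z'$, and take

$$u'=(1-\beta',\ \beta',\ \beta'z').$$

The left functions are nonpositive at $u'$ by (11). Because $\beta'\le|z|$, the increase in the positive part of the $i$th right function is at most $4\beta'[p_i^+(z')-p_i^+(\bar z)]$. For the same reason,

$$\tilde h(u)-\tilde h(u')\ge\tfrac92H\alpha+4\beta'[h(\bar z)-h(z')].$$

These estimates give (i) and (ii). The last right-hand side vanishes only if $\alpha=0$ and $z'=\bar z$, and then $u'=u$. This gives (iii). Finally,

$$\tilde P_s(u')=\max\{2-4\beta',\ 4\beta'P_T(z')\}=\tilde P_{2T+1}(u'),$$

and this is at least $\max\{2-4\beta',4\beta'\}\ge1$. ∎

### 4.2. Proof of Theorem 4.1

Fix $k$, and put

$$U=U_k,\qquad N=T+1=2^k,\qquad P_N=\max\{1,P_T\},\qquad\eta=\frac1{24HN},\qquad q=80HN.$$

*The set $Y$.* Let $d=\lceil5N\eta^{-2}\log q\rceil$. To each word $\sigma$ of length at most $N$ over $\{1,\dots,q\}$, assign a unit vector $a_\sigma\in R^d$, in such a way that $|a_\sigma\cdot a_{\sigma'}|\le\eta$ for distinct words of equal length. This is possible for each length by taking normalized random sign vectors. Indeed, there are fewer than $q^{2N}/2$ pairs, and by Hoeffding's inequality each fails with probability at most $2\exp(-d\eta^2/2)$.

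For a word $\omega$ of length $N$, let $\omega|s$ be its prefix of length $s$, and put

$$y_\omega=(a_{\omega|1},\dots,a_{\omega|N})\in R^{Nd}.$$

Let $Y$ be the convex hull of these points. We have $Nd=O(k\,25600^k)\le C\,2^{15k}$. By passing to the affine hull and adjoining unused variables ranging over a cube, we may regard $Y$ as a full-dimensional polytope in $R^n$.

*The family of problems.* The members are indexed by the words $\omega$. Writing $y=(y_1,\dots,y_N)$ in blocks, define

$$Q_s(y)=a_{\omega|s}\cdot y_s+2\eta(N+1-s),\qquad s=1,\dots,N.$$

At a point $y_{\omega'}$, the first term equals 1 as long as $\omega'|s=\omega|s$, and lies in $[-\eta,\eta]$ from then on. Therefore

$$Q_1\ge Q_2\ge\dots\ge Q_N\ge0\quad\text{on }Y. \tag{12}$$

For $s=1,\dots,N$ and $u\in U$, put

$$\begin{aligned}L_s(y,u)&=\frac{h(u)}{4H}+\sum_{i\le s}Q_i(y)\,[P_i(u)-P_{i-1}(u)]\\&=\frac{h(u)}{4H}+\sum_{i<s}[Q_i(y)-Q_{i+1}(y)]\,P_i(u)+Q_s(y)P_s(u).\end{aligned} \tag{13}$$

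The function $L_s$ depends on $\omega$ only through $\omega|s$. It is affine in $y$. By (12), it is convex in $u$ and satisfies $0\le L_s\le L_N$.

To realize $L_N$ by a problem of the form (1), take

$$X=R^m,\qquad G(x,y)=x,\qquad f(x,y)=\min_{u\in U}\{L_N(y,u)-u\cdot x\}. \tag{14}$$

The function $f$ is concave and nonincreasing in $x$, so $x=0$ solves every subproblem and $v(y)=\min_UL_N(y,\cdot)$. By biconjugation, the function (2) equals $L_N$ for $u\in U$ and is infinite otherwise. The optimal multiplier vectors are thus exactly the minimizers of $L_N(y,\cdot)$ on $U$.

At $y_\omega$, every $Q_s$ is at least 1, so $L_N(y_\omega,\cdot)\ge P_N\ge1$. At $u=e$, we have $P_1=\dots=P_T=0$ and $P_N=1$. Hence

$$v^*\ge1,\qquad0\le v(y)\le\tfrac14+Q_N(y)\le2. \tag{15}$$

In particular, Assumption (A) holds with $\Delta\le2$.

*What one subproblem reveals.* Suppose that $s\le T$ and

$$Q_s(y)<\frac1{4H}. \tag{16}$$

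Given $u\in U$, take $u'$ from Lemma 4.1. By (i)–(iii) and the second form of (13),

$$L_s(y,u')-L_s(y,u)\le-\Big[\frac1{4H}-Q_s(y)\Big]\,[h(u)-h(u')].$$

This is negative unless $u'=u$. Every minimizer $u$ of $L_s(y,\cdot)$ therefore satisfies (iv), so that $P_s(u)=\dots=P_N(u)$. At such a $u$, the affine functions $L_N(\cdot,u)$ and $L_s(\cdot,u)$ are identical. Since $L_N\ge L_s$, it follows that $L_N(y,\cdot)$ and $L_s(y,\cdot)$ have the same minimizers and yield the same cuts. Under (16), then, the solver's reply can be computed from $L_s$.

*The run of a procedure.* Fix the procedure's random choices, and assume without loss of generality that it solves exactly $T$ subproblems. Consider a fictitious run in which the $s$th trial point $y^s$ is answered using $L_s$ in place of $L_N$. Let $y^N$ be the output of this run. For each $s\le N$, the point $y^s$ depends only on $\omega|(s-1)$.

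Condition on this prefix, and express $y^s$ as a convex combination of the points $y_{\omega'}$. Let $\rho$ be the total weight of the words with $\omega'|s=\omega|s$. Then

$$Q_s(y^s)\le\rho+(2N+1)\eta\le\rho+\frac1{8H}.$$

The $s$th letter of $\omega$ is uniform, so $E\rho\le1/q$. By Markov's inequality, (16) fails at $y^s$ with probability at most $8H/q=1/(10N)$.

With probability at least $9/10$, therefore, (16) holds at $y^s$ for all $s=1,\dots,N$. In that event, the actual run coincides with the fictitious one, and (15) gives $v(y^N)<\frac12\le v^*-\frac12$. Averaging over the procedure's random choices completes the proof. ∎

## 5. Discussion

### 5.1. Choosing Multipliers Directly

Suppose that a procedure knows $U$ and may evaluate $L(\cdot,u)$, together with subgradients in $u$, at multiplier vectors of its own choice. It can then apply the center-of-gravity method to the convex function $\max_YL(y,u)$ of $m$ variables. A near-optimal $y$ is recovered as a convex combination of the maximizers encountered (see Ref. 19).

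For the problems of Section 4, this function takes values in $[0,3\cdot4^k]$, by (11) and (13). Constant accuracy therefore takes $O(m^2)$ evaluations, which is $O(\log^2n)$. Theorem 4.1 thus separates the two classical modes of coordination exponentially: fixing the complicating variables can require $2^{\Omega(m)}$ steps where fixing prices requires $O(m^2)$. Theorem 2.2 is of interest when the available tool is a solver for (1–$y$).

### 5.2. The Assumption of Affine Cuts

The dimension of the multipliers enters Section 2 only through Lemma 2.1. Theorem 2.2 therefore holds for any bounded concave function given by values and supergradients, provided that it is affine on a section of $Y$ of codimension $m$ through each interior point.

The affine cuts cannot be replaced by arbitrary concave ones. Let $v=\min_j\ell_j$ be any concave piecewise affine function, and let $U$ be a disc in $R^2_+$. Choose disjoint caps of $U$. Let $\chi_j$ be the positive part of an affine function that vanishes on the base of the $j$th cap and equals 1 at its tip. Then

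$$L(y,u)=v(y)+\sum_j\chi_j(u)\,[\ell_j(y)-v(y)]$$

is convex in $u$ and concave in $y$, and it can be realized as in (14). The tip belonging to an active piece is an optimal multiplier vector, and its cut is just that piece. A solver that returns such tips acts as an ordinary supergradient oracle for $v$. For that solver, having $m=2$ is of no help.

### 5.3. Remaining Questions

The exponents $1/15$ and $1/2$ leave a gap. The lower bound uses $m$ of order $\log n$, so it leaves open a bound polylogarithmic in $n$ for fixed $m$. Its problems are not given as variable factor programs, and a better bound than Corollary 3.1 may hold for that class. Nothing here applies to integer complicating variables.

## 6. Appendix: Facts about Log-Concave Distributions

**Theorem 6.1.** (Prékopa, Ref. 20). If $g(z,b)$ is concave on a convex set $K$ with bounded sections, then $\log\int_{\{z:(z,b)\in K\}}e^{g(z,b)}dz$ is a concave function of $b$.

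For a distribution with covariance matrix $\Sigma$, the *covariance norm* of a vector $a$ is $(a\cdot\Sigma^{-1}a)^{1/2}$.

**Theorem 6.2.** (Grünbaum's inequality; see Ref. 17, Section 5). For a log-concave probability density, every closed halfspace containing the mean has probability at least $1/e$. Every closed halfspace containing a point within $\tau$ of the mean, in the covariance norm, has probability at least $1/e-\tau$.

The second assertion follows from the first, because a log-concave density of variance 1 on the line is bounded by 1.

**Theorem 6.3.** (Gibbs' inequality). Let $\xi$ have a density on a set $K$, and let $Eg(\xi)$ and $\operatorname{Ent}\xi$ be finite. Then

$$\log\int_Ke^g\ge Eg(\xi)+\operatorname{Ent}\xi,$$

with equality if the density is proportional to $e^g$.

**Theorem 6.4.** (See Ref. 21). Let $w$ be continuous and concave on $Y$. Then $\log Z_w(t)+n\log t$ is concave for $t>0$. If $\xi$ has density proportional to $e^{tw}$ on $Y$, then

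$$\operatorname{Var}w(\xi)\le n/t^2,\qquad\max_Yw\le Ew(\xi)+n/t .$$

**Proof.** We have $t^nZ_w(t)=\int_{tY}e^{t\,w(z/t)}dz$, and the exponent is jointly concave in $(z,t)$. Theorem 6.1 gives the first assertion. The second derivative of this concave function is $\operatorname{Var}w(\xi)-n/t^2$. Its first derivative, $Ew(\xi)+n/t$, is nonincreasing and tends to $\max_Yw$ as $t\to\infty$. ∎

## References

1. GEOFFRION, A. M., *Generalized Benders Decomposition*, Journal of Optimization Theory and Applications, Vol. 10, No. 4, 1972.
2. BENDERS, J. F., *Partitioning Procedures for Solving Mixed-Variables Programming Problems*, Numerische Mathematik, Vol. 4, 1962.
3. WILSON, R., *Programming Variable Factors*, Management Science, Vol. 13, No. 1, 1966.
4. LEVIN, A. Yu., *On an Algorithm for the Minimization of Convex Functions*, Soviet Mathematics Doklady, Vol. 6, 1965.
5. NEWMAN, D. J., *Location of the Maximum on Unimodal Surfaces*, Journal of the ACM, Vol. 12, 1965.
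6. NEMIROVSKI, A. S., and YUDIN, D. B., *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.
7. JIANG, H., LEE, Y. T., SONG, Z., and WONG, S. C., *An Improved Cutting Plane Method for Convex Optimization, Convex-Concave Games and Its Applications*, arXiv:2004.04250, 2020.
8. BEN-TAL, A., HAZAN, E., KOREN, T., and MANNOR, S., *Oracle-Based Robust Optimization via Online Learning*, Operations Research, Vol. 63, 2015.
9. HELLERSTEIN, L., LIDBETTER, T., and PIRUTINSKY, D., *Solving Zero-Sum Games Using Best Response Oracles with Applications to Search Games*, arXiv:1704.02657, 2017.
10. CARMON, Y., JAMBULAPATI, A., O'CARROLL, L., and SIDFORD, A., *Extracting Dual Solutions via Primal Optimizers*, arXiv:2412.02949, 2024.
11. CLARKSON, K. L., *Las Vegas Algorithms for Linear and Integer Programming When the Dimension Is Small*, Journal of the ACM, Vol. 42, 1995.
12. KALAI, A. T., and VEMPALA, S., *Simulated Annealing for Convex Optimization*, Mathematics of Operations Research, Vol. 31, 2006.
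13. BUBECK, S., and ELDAN, R., *The Entropic Barrier: A Simple and Optimal Universal Self-Concordant Barrier*, Conference on Learning Theory, 2015.
14. ABERNETHY, J., and HAZAN, E., *Faster Convex Optimization: Simulated Annealing with an Efficient Universal Barrier*, International Conference on Machine Learning, 2016.
15. GONDZIO, J., GONZÁLEZ-BREVIS, P., and MUNARI, P., *New Developments in the Primal–Dual Column Generation Technique*, European Journal of Operational Research, Vol. 224, 2013.
16. KLEE, V., and MINTY, G. J., *How Good Is the Simplex Algorithm?*, Inequalities III, Academic Press, 1972.
17. LOVÁSZ, L., and VEMPALA, S., *The Geometry of Logconcave Functions and Sampling Algorithms*, Random Structures and Algorithms, Vol. 30, 2007.
18. BERTSIMAS, D., and VEMPALA, S., *Solving Convex Programs by Random Walks*, Journal of the ACM, Vol. 51, 2004.
19. NEMIROVSKI, A., ONN, S., and ROTHBLUM, U. G., *Accuracy Certificates for Computational Problems with Convex Structure*, Mathematics of Operations Research, Vol. 35, 2010.
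20. PRÉKOPA, A., *On Logarithmic Concave Measures and Functions*, Acta Scientiarum Mathematicarum, Vol. 34, 1973.
21. FRADELIZI, M., MADIMAN, M., and WANG, L., *Optimal Concentration of Information Content for Log-Concave Densities*, High Dimensional Probability VII, Birkhäuser, 2016.
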